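# Non-Parametric Inference Adaptive to the Best Monotone Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor estimators of a conditional moment model converge at the rate $n^{-1/(d+2)}$ when the covariates have intrinsic dimension $d$ in a metric fixed in advance. Tree methods are credited with something stronger: choosing, from the data, among all metrics that are monotone in the coordinates. We determine the statistical cost of that choice. Suppose that, under some unknown monotone metric on $\mathbb R^D$, the covariates have doubling dimension $d>1$ and the target is Lipschitz. For $D\ge n$ we prove that the minimax rate is $((\log D)^{2d-1}/n)^{1/(d+2)}$, up to a factor $\log\log D$ in the sample size. One estimator built from axis-aligned cuts attains this rate without knowing the metric or $d$. An honest refit is asymptotically normal, at a random test point, at any slower rate. If the unknown metric is a norm of coordinatewise distances, the rate is exactly $(\log D/n)^{1/(d+2)}$ and a penalized decision tree attains it. The doubling condition is essential: with a covering number bound alone, the exponent of $n$ deteriorates.

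## 1 Introduction

Regression functions, conditional quantiles and heterogeneous treatment effects all solve an equation of the form

$$\mathbf E[\psi(Z;\theta(x))\mid X=x]=0,\tag{1}$$

where $\psi$ is a known score and the observation $Z$ contains a covariate vector $X\in\mathbb R^D$. Khosravi, Lewis and Syrgkanis (2019), building on Kpotufe (2011), showed that a large $D$ need not prevent inference on $\theta$. If the covariates have doubling dimension $d$, a sub-sampled nearest neighbor estimator attains the rate $n^{-1/(d+2)}$, up to logarithmic factors, and is asymptotically normal after undersmoothing.

That guarantee requires the analyst to supply the right metric. A block of irrelevant features, or an unfortunate choice of units, can make the Euclidean dimension large while leaving the problem unchanged. Practitioners use forests (Wager and Athey, 2018; Athey et al., 2019) in the hope that the metric will be learned. Khosravi et al. single out this adaptive choice of neighbors as the premise of forests, and note that the available theory for them deteriorates with $D$.

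Lin and Jeon (2006) identified the metrics among which axis-aligned methods choose. A metric is *monotone* if every point of the box spanned by $x$ and $y$ is at least as close to $x$ as $y$ is. Such a metric may ignore features, transform each one monotonically, combine them through any $\ell_p$ norm, and use different features in different regions. This suggests a question. *Can one estimator attain the nearest neighbor rate of the best monotone metric, even when $D$ is much larger than $n$?*

There is reason for doubt. The family is infinite-dimensional, and no sparsity is assumed. Moreover, in high dimensions a data point typically lies in no box spanned by two others, so monotonicity places no direct restriction on distances within the sample.

We show that the answer is yes, at a polylogarithmic cost, and we find the power of the logarithm. For $d>1$ and large $D\ge n$, the minimax root mean squared error $\mathcal R$ satisfies

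$$\min\left\{1,\left(\frac{(\log D)^{2d-1}}{n}\right)^{\frac1{d+2}}\right\}\ \lesssim\ \mathcal R\ \lesssim\ \left(\frac{(\log D)^{2d-1}\log\log D}{n}\right)^{\frac1{d+2}}.\tag{2}$$

Thus uniformly consistent estimation is possible when $\log D\le n^{a}$ with $a<1/(2d-1)$, and impossible when $\log D\ge n^{1/(2d-1)}$.

The argument has four steps. The first reduces estimation and inference to a *shrinkage* bound. This bound says how small the cells of a decision diagram of given size can be made in the unknown metric (Theorems 1 and 2).

The second step proves such a bound for every monotone metric. The key observation is that the radius of the bounding box of $s$ points is at most the length of a shortest path through them. In dimension $d$, that length grows like $s^{1-1/d}$. Taking $s\asymp\log D$ shows that a single cut nearly separates two balls whose distance exceeds their radius by a factor of order $(\log D)^{1-1/d}$. Boosting and a sequence of tournaments then locate a point at all scales (Theorem 3).

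The third step constructs monotone metrics that force the exponent $2d-1$ (Theorem 4).

The fourth step treats metrics that are norms of coordinatewise distances. For these, an ordinary tree with $t$ leaves has shrinkage $O(t^{-1/d})$, with no logarithm and no dependence on $D$ (Theorem 5). We also show that trees do not suffice for general monotone metrics, and that covering numbers cannot replace doubling.

The results have limits. The two sides of (2) differ by the factor $\log\log D$. The estimator is a global optimizer, and we claim nothing about running time or greedy splitting. Errors and coverage are averaged over the test point, which is unavoidable in this model (Remark 1). The confidence sets, unlike the estimator, need an upper bound on $d$.

**Structure of the paper.** Sections 2 and 3 give the estimators and assumptions. Section 4 states guarantees in terms of shrinkage, and Section 5 contains the main results. Related work, examples and proofs are in the appendices.

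## 2 Preliminaries

We split $3n$ i.i.d. observations into samples $S_0,S_1,S_2$ of size $n$. The law of $X$ is $\mu$, and $\|f\|_\mu^2=\int\|f\|_2^2\,d\mu$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^p$. The score $\psi$ is a subgradient of a loss $\ell$, and $m(x;\vartheta)=\mathbf E[\psi(Z;\vartheta)\mid X=x]$.

Throughout, $D\ge16$ and $\Lambda=\log(nD)$. Constants hidden by $\lesssim$ may depend on $\Theta$, on the constants of Section 3 and on the penalty constant $\kappa$ below. They never depend on $n$, $D$, $\mu$ or the metric.

### 2.1 Penalized diagram estimation

A *cut* is a set $\{x:x_j\in I\}$, where $I$ is a half-line, $\emptyset$ or $\mathbb R$. A *vote* is a list of an odd number of cuts. It accepts $x$ if $x$ belongs to a majority of them.

A *diagram* is a finite directed acyclic graph whose nodes are all reachable from a root. Each internal node holds a vote and has two outgoing edges, one for each outcome. The points that reach a given leaf form a *cell*. The *size* $|T|$ of a diagram $T$ is one plus the total number of cuts in its votes, and is at least the number of leaves. An ordinary axis-aligned tree is a special case, with size equal to its number of leaves. A diagram with values in $\Theta$ at its leaves defines a function $T(x)$.

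**Algorithm 1 (Penalized diagram estimation).**

1. Allow the cuts $\{x_j\le u\}$ and their complements, where $u$ is $-\infty$ or the $j$th coordinate of a covariate in $S_0$.
2. Allow leaf values in a smallest $1/n$-cover of $\Theta$.
3. Among the allowed diagrams of size at most $n$, return a minimizer $\tilde\theta$ of
$$\frac1n\sum_{i\in S_1}\ell(Z_i;T(X_i))+\kappa\,\frac{|T|\Lambda}{n}.$$

The *tree version* minimizes over trees only. Its objective is the cost-complexity criterion of Breiman et al. (1984).

### 2.2 Honest refitting

**Algorithm 2 (Honest refit with $k$ neighbors).**

1. Given $x$, let $I(x)$ index the first $k$ observations of $S_2$ that lie in the same cell of $\tilde\theta$ as $x$.
2. Return a minimizer $\hat\theta(x)$ of $\sum_{i\in I(x)}\ell(Z_i;\vartheta)$ over $\Theta$.
3. With $\psi_i=\psi(Z_i;\vartheta)$ and sums over $I(x)$, return the confidence set
$$\mathrm{CS}(x)=\Big\{\vartheta\in\Theta:\ \big(\textstyle\sum\psi_i\big)^{\top}\big(\sum\psi_i\psi_i^\top\big)^{+}\big(\sum\psi_i\big)\le\chi^2_{p,1-\alpha}\Big\}.$$

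Here $+$ denotes the pseudo-inverse. If the cell holds fewer than $k$ observations, return $\tilde\theta(x)$ and $\Theta$.

### 2.3 Intrinsic dimension under a monotone metric

For a finite set $F\subset\mathbb R^D$, let $\operatorname{box}(F)=\prod_j[\min_{x\in F}x_j,\max_{x\in F}x_j]$, with $\operatorname{box}(\emptyset)=\emptyset$. By a *metric* we mean a Borel pseudo-metric defined on the whole space. Distinct points may thus be at distance zero, which lets a metric ignore features. The closed ball is denoted $B(x,R)$.

**Definition 1** (Lin and Jeon, 2006). A metric $\rho$ is **monotone** if $\rho(x,z)\le\rho(x,y)$ whenever $z\in\operatorname{box}\{x,y\}$.

**Definition 2.** A **product metric** has the form
$$\rho(x,y)=\big\|\big(\rho_1(x_1,y_1),\dots,\rho_D(x_D,y_D)\big)\big\|_*,$$
where each $\rho_j$ is a monotone metric on $\mathbb R$, and the norm $\|\cdot\|_*$ is a nondecreasing function of the absolute values of the coordinates.

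Every product metric is monotone. Appendix B gives examples of both kinds.

Call a set *$r$-separated* if all its pairwise distances exceed $r$. An *$r$-net* of $\mathcal X$ is a maximal $r$-separated subset. Every point of $\mathcal X$ is within $r$ of it.

**Definition 3.** A set $\mathcal X$ is **$(C,d)$-doubling** under $\rho$ if its diameter is at most 1 and, for all $x\in\mathcal X$ and $0<r\le R$, every $r$-separated subset of $\mathcal X\cap B(x,R)$ has at most $C(R/r)^d$ points.

By the usual volume argument, the support of a doubling measure with exponent $d$ satisfies this packing bound.

## 3 Assumptions

**Assumption 1.** There are a monotone metric $\rho$ and a Borel set $\mathcal X$ with $\mu(\mathcal X)=1$ such that $\mathcal X$ is $(C,d)$-doubling and $\|\theta(x)-\theta(y)\|_2\le L\rho(x,y)$ on $\mathcal X$.

Algorithm 1 uses none of $\rho$, $\mathcal X$, $C$, $d$ and $L$. Its bias is governed by the following analogue of the kernel shrinkage of Khosravi et al. (2019).

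**Definition 4 (Shrinkage).** Label each leaf of a diagram by a point of $\mathcal X$, and let $c(x)$ be the label reached by $x$. Then $\epsilon(t)$ is the infimum of $\big(\int\rho(x,c(x))^2d\mu\big)^{1/2}$ over labeled diagrams of size at most $t$. The infimum over trees is $\epsilon_{\rm tree}(t)$.

Both quantities are at most 1. The next two assumptions are required for all $x\in\mathcal X$ and $\vartheta,\vartheta'\in\Theta$.

**Assumption 2.**

1. The loss $\ell(z;\cdot)$ is convex, with subgradient $\psi(z;\cdot)$ and $\|\psi\|_2\le\psi_{\max}$.
2. The function $\mathbf E[\ell(Z;\cdot)\mid X=x]$ is twice differentiable. Its gradient is $m(x;\cdot)$, and its Hessian has eigenvalues in $[\lambda,L_J]$, where $\lambda>0$.
3. The solution $\theta(x)$ of (1) lies in $\Theta$.

This covers bounded regression, quantile regression with conditional density bounded above and below, and treatment effect moments with bounded data and overlap. Inference needs some further regularity.

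**Assumption 3.**

1. A Euclidean ball of fixed positive radius around $\theta(x)$ lies in $\Theta$.
2. The Jacobian $\nabla_\vartheta m(x;\cdot)$ is $L_H$-Lipschitz.
3. $\mathbf E[\|\psi(Z;\vartheta)-\psi(Z;\vartheta')\|_2^2\mid X=x]\le L_\psi\|\vartheta-\vartheta'\|_2$.
4. $\operatorname{Var}(\psi(Z;\vartheta)\mid X=x)\succeq\sigma_0^2I_p$, where $\sigma_0>0$.

## 4 Guarantees for penalized diagram estimators

Define
$$\nu_n^2=\min_{t\ge1}\Big\{\epsilon(t)^2+\frac{t\Lambda}{n}\Big\}.$$
The two results of this section use standard arguments, given in Appendices C and D. Both also hold for the tree version, with $\epsilon_{\rm tree}$ in place of $\epsilon$.

**Theorem 1 (Finite sample estimation rate).** Let Assumptions 1 and 2 hold, and let $\kappa$ exceed a constant depending only on $\Theta$, $\lambda$ and $\psi_{\max}$. Then
$$\mathbf E\Big[\|\tilde\theta-\theta\|_\mu^2+\frac{|\tilde\theta|\Lambda}{n}\Big]\lesssim\nu_n^2 .$$

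We fix such a $\kappa$ from now on. Let $Q_x$ be the law of a fresh observation $Z'$, given that its covariate $X'$ lies in the cell of $x$. Put
$$M_x=\mathbf E_{Q_x}\nabla_\vartheta m(X';\theta(x)),\qquad \Sigma_x=\operatorname{Var}_{Q_x}\psi(Z';\theta(x)).$$

**Theorem 2 (Asymptotic normality).** Let $D$ and the distribution vary with $n$, subject to Assumptions 1–3 with fixed constants. Suppose that $k\to\infty$ and $k\nu_n^2\to0$. Then, for an independent test point $X\sim\mu$,
$$\sqrt k\,\Sigma_X^{-1/2}M_X\big(\hat\theta(X)-\theta(X)\big)\to_d\mathsf N(0,I_p).$$
Moreover,
$$\int\big|\Pr[\theta(x)\in\mathrm{CS}(x)]-(1-\alpha)\big|\,d\mu(x)\to0 .$$

**Remark 1.** Coverage is thus asymptotically exact outside a set of test points of vanishing mass. Such an exceptional set is unavoidable. Take $\rho(x,y)=|\phi(x_1)-\phi(y_1)|$, where $\phi$ rises steeply from 0 to 1, and let $\theta(x)=\min\{\phi(x_1),1-\phi(x_1)\}$. This places an arbitrarily narrow spike of height $1/2$ at any prescribed point.

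## 5 Main theorem: adaptivity to every monotone metric

### 5.1 Estimation and inference guarantees

In this subsection $\rho$ is monotone, $\mathcal X$ is $(C,d)$-doubling, and $d>1$. The first lemma links the unknown metric to the observed coordinates.

**Lemma 1 (Bounding boxes are small).** There is $C_1=C_1(C,d)$ such that, if $a\in\mathcal X$ and $F\subset\mathcal X\cap B(a,\delta)$ has at most $s$ points, then
$$\operatorname{box}(F)\subset B\big(a,\,C_1\delta s^{1-1/d}\big).$$

**Lemma 2 (Votes separate distant balls).** There is $K$ with $4\le K\lesssim(\log D)^{1-1/d}$ and the following property. Let $a,b\in\mathcal X$ satisfy $\rho(a,b)>K\delta$. Let $P$ and $Q$ be probability measures on $\mathcal X\cap B(a,\delta)$ and $\mathcal X\cap B(b,\delta)$, respectively. Then for every odd $v$, some vote of $v$ cuts satisfies
$$P(\text{reject})\le(11/16)^v,\qquad Q(\text{accept})\le(11/16)^v .$$

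**Proposition 1 (Shrinkage under a monotone metric).** For every $\mu$ on $\mathcal X$ and every $t\ge1$,
$$\epsilon(t)\lesssim(W/t)^{1/d},\qquad W=(\log D)^{2d-2}\log\log D .$$

The proofs are in Appendix E.

**Theorem 3 (Adaptivity to the best monotone metric).** Let Assumptions 1 and 2 hold with $d>1$, and put
$$r_n=\left(\frac{(\log D)^{2d-2}\,\log(nD)\,\log\log D}{n}\right)^{1/(d+2)}.$$
Then $\mathbf E\|\tilde\theta-\theta\|_\mu^2\lesssim r_n^2$. If Assumption 3 also holds, the conclusions of Theorem 2 hold whenever $k\to\infty$ and $kr_n^2\to0$.

*Proof.* If $r_n>1$, the bound follows from the boundedness of $\Theta$. Otherwise take $t=\lceil Wr_n^{-d}\rceil$ in Proposition 1. This gives $\nu_n\lesssim r_n$, and Theorems 1 and 2 apply. ∎

### 5.2 The matching lower bound

The exponent $2d-1$ arises as follows. A ball of radius $R$ contains about $K^d\asymp(\log D)^{d-1}$ balls of radius $R/K$. Our diagram compares all pairs of them, and naming a cut takes about $\log D$ bits. This may look wasteful, but the cost is real.

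For lower bounds we use regression with $Y\in\{-1,1\}$, $\psi=\vartheta-Y$ and $\Theta=[-1,1]$. Let $\mathcal P_{\rm mon}$ consist of all such distributions that satisfy Assumption 1 with $L=1$ and $C=37$. Call a model **$r$-hard** if the following two statements hold for procedures based on $n$ observations.

- Every estimator $\bar\theta$ has $\mathbf E\|\bar\theta-\theta\|_\mu\ge r$ under some distribution in the model.
- If intervals $J(x)$ satisfy $\Pr[\theta(X)\in J(X)]\ge0.9$ throughout the model, for an independent $X\sim\mu$, then $J(X)$ has expected length at least $r$ under some distribution in the model.

**Theorem 4 (Lower bound).** For each $d>1$ there are $c>0$ and $D_0$ such that, for all $n$ and all $D\ge D_0$, the model $\mathcal P_{\rm mon}$ is $r$-hard with
$$r=c\min\left\{1,\left(\frac{(\log D)^{2d-1}}{n}\right)^{1/(d+2)}\right\}.$$

The proof, in Appendix F, uses a single covariate law. Unlabeled data therefore cannot improve the rate. Theorems 3 and 4 together give (2).

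### 5.3 Product metrics and ordinary trees

**Proposition 2 (Shrinkage of trees).** Let $\mathcal X$ be $(C,d)$-doubling under a product metric, with $d>0$. Then $\epsilon_{\rm tree}(t)\lesssim t^{-1/d}$ for every $\mu$ on $\mathcal X$ and every $t\ge1$.

**Theorem 5 (Adaptivity to the best product metric).** Let Assumptions 1 and 2 hold with a product metric. Then the conclusions of Theorem 3 hold, for Algorithm 1 and for its tree version, with
$$r_n=\big(\log(nD)/n\big)^{1/(d+2)}.$$
Conversely, let $d\ge1$ and $D\ge\max\{n,D_0(d)\}$. The submodel of $\mathcal P_{\rm mon}$ with product metrics is $r$-hard with $r=c(d)\min\{1,(\log D/n)^{1/(d+2)}\}$.

The proofs are in Appendix G. In particular, Algorithm 1 attains the rates of Theorems 3 and 5 simultaneously.

### 5.4 Why diagrams and doubling are needed

Proposition 2 fails for general monotone metrics.

**Proposition 3 (Trees can shrink polynomially more slowly).** Let $d>0$, $t\ge2$ and $D\ge3\lceil\log t\rceil$. There are a monotone metric and a law on a $(3,d)$-doubling set for which $\epsilon_{\rm tree}(t)\ge\frac16t^{-1/(1.1d)}$.

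With a known metric, a bound $O(u^{-d})$ on covering numbers at radius $u$ already gives the rate $n^{-1/(d+2)}$. With an unknown metric it does not.

**Proposition 4 (Covering numbers do not suffice).** In the definition of $\mathcal P_{\rm mon}$, replace the packing condition of Definition 3 by the weaker requirement that $u$-separated subsets of $\mathcal X$ have at most $37u^{-d}$ points for all $u\le1$. If $D\ge32n$, the resulting model is $\frac1{20}n^{-1/(2d+2)}$-hard.

Both propositions are proved in Appendix H.

## Appendix A. Related work

Rates in the intrinsic dimension of a given metric appear in Kpotufe (2011), Gottlieb et al. (2017) and Khosravi et al. (2019). The first and last of these give pointwise guarantees under a local condition. Lin and Jeon (2006) and Biau and Devroye (2010) study the sample points that are nearest to a target under some monotone metric. To our knowledge, no earlier result competes with the best such metric.

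Earlier high-dimensional results on learning which features matter assume sparsity; see Yang and Tokdar (2015) and Syrgkanis and Zampetakis (2020). Closest to ours are Jeong and Ročková (2023) and Xu et al. (2026). They obtain near-minimax rates for tree methods when a few coordinates matter in each of several boxes. Assumption 1 contains the Hölder versions of these models, and it also lets every coordinate matter. Theorem 1 is a complexity regularization bound in the style of Barron (1991), and Xu et al. prove such bounds for regression trees.

Dasgupta and Freund (2008) showed that axis-aligned trees can need large depth on data of low intrinsic dimension. Proposition 2 concerns the number of leaves and the average radius instead. Scott and Nowak (2006) obtain adaptation to manifolds by dyadic trees for fixed $D$. The closest precedent for Proposition 2 is in explainable clustering (Dasgupta et al., 2020). The bound of Makarychev and Shan (2022) implies its Euclidean case up to logarithms in $t$, and Makarychev et al. (2025) treat the $k$-medians cost in $\ell_p$ for finite $p$. We take from that literature the idea of random cuts that rarely separate nearby points. Under doubling, Proposition 2 removes the logarithms and is uniform over all product metrics.

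The proofs use several other known devices. The path length bound in Lemma 1 is of the type proved by Few (1955). The reweighting in Lemma 2 is boosting (Freund and Schapire, 1997). Our descent combines navigating nets (Krauthgamer and Lee, 2004) with tournaments as in Devroye and Lugosi (2001). Decision diagrams were used for learning by Mansour and McAllester (2002). Proposition 3 exploits the known gap between subcube partitions and decision trees (Savický, 2002).

## Appendix B. Examples of monotone metrics

**Example 1 (Irrelevant features and unknown units).** Let $S\subset\{1,\dots,D\}$ have any size, let the functions $\phi_j$ be monotone, and let $1\le q\le\infty$. Then $\rho(x,y)=\|(\phi_j(x_j)-\phi_j(y_j))_{j\in S}\|_q$ is a product metric. Only the transformed features in $S$ need to have low dimension. The others are arbitrary.

**Example 2 (Sparse anisotropic smoothness).** Let $\rho(x,y)=\max_{j\in S}|x_j-y_j|^{\alpha_j}$ with $\alpha_j\in(0,1]$. The unit cube is $(3^{|S|},d)$-doubling with $d=\sum_{j\in S}1/\alpha_j$. Theorem 5 then gives the classical anisotropic exponent.

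**Example 3 (Locally relevant features).** Partition $\mathbb R^D$ into finitely many products of intervals. Give each part its own monotone metric, truncated at 1, and put different parts at distance 1. The result is monotone, and the construction can be rescaled and nested. It is generally not a product metric.

**Example 4 (Parities).** On $\{0,1\}^D$, let $\rho(x,y)=\max_{i\le s}2^{-i/d}|x_{j_i}-y_{j_i}|$. The cube has dimension $d$, and $2^{-s/d}$ times the parity of $x_{j_1},\dots,x_{j_s}$ is Lipschitz. The model thus contains noisy parities of order $\log n$, for which no polynomial-time algorithm is known.

## Appendix C. Proof of Theorem 1

The minimum defining $\nu_n$ is attained at some $t\le n$, because any larger $t$ does no better than $t=1$. Fix a labeled diagram of size at most $t$, and give each leaf with label $c$ the value $\theta(c)$.

Replace each cut $\{x_j\in I\}$, where $I$ is a lower half-line or $\mathbb R$, by $\{x_j\le u\}$. Here $u$ is the largest $j$th coordinate in $S_0$ that lies in $I$, or $-\infty$ if there is none. Treat the other cuts through their complements. A fresh point changes side only if its coordinate is the strict maximum, within $I$, of $n+1$ exchangeable values. This has probability at most $1/(n+1)$. After rounding the leaf values, we obtain an allowed diagram $T_0$ with $|T_0|\le t$ and
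$$\mathbf E\|T_0-\theta\|_\mu^2\lesssim\int\rho(x,c(x))^2d\mu+\frac tn .\tag{3}$$

Now condition on $S_0$. An allowed diagram of size $s\le n$ is specified by its vote lengths, at most $2s$ edges, at most $s$ cuts and at most $s$ leaf values. There are therefore at most $e^{c_0s\Lambda}$ of them, where $c_0$ depends only on $\Theta$.

Put $g_T=\ell(Z;T(X))-\ell(Z;\theta(X))$. Write $\mathbb P$ for the population mean and $\mathbb P_n$ for the mean over $S_1$. By Assumption 2, $g_T$ is bounded and
$$\tfrac\lambda2\|T-\theta\|_\mu^2\le\mathbb Pg_T\le\tfrac{L_J}2\|T-\theta\|_\mu^2,\qquad \mathbb Pg_T^2\le\tfrac{2\psi_{\max}^2}{\lambda}\,\mathbb Pg_T .$$
Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-u}$, every allowed $T$ satisfies
$$|\mathbb P_ng_T-\mathbb Pg_T|\le\tfrac12\mathbb Pg_T+c_1\frac{|T|\Lambda+u}{n},$$
where $c_1$ depends only on $\Theta$, $\lambda$ and $\psi_{\max}$.

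Take $\kappa\ge2c_1$. On this event, comparing the objective at $\tilde\theta$ and at $T_0$ gives
$$\tfrac12\mathbb Pg_{\tilde\theta}+\frac{\kappa|\tilde\theta|\Lambda}{2n}\le\tfrac32\mathbb Pg_{T_0}+\frac{2\kappa t\Lambda+2c_1u}{n}.$$
Integrate over $u$, use (3), and take the infimum over labeled diagrams. The rounding turns trees into trees, so the same proof covers the tree version. ∎

## Appendix D. Proof of Theorem 2

Let $V$ be the cell of $X$. Write $Q=Q_X$, $\vartheta_0=\theta(X)$ and $b=\|\mathbf E_Q\psi(Z';\vartheta_0)\|_2$. The map $m(x';\cdot)$ is $L_J$-Lipschitz and vanishes at $\theta(x')$, and $\tilde\theta$ is constant on $V$. Hence
$$b\le L_J\Big(\mathbf E_Q\|\theta(X')-\tilde\theta(X')\|_2+\|\tilde\theta(X)-\theta(X)\|_2\Big).$$
The two terms in parentheses have the same expectation, which is $O(\nu_n)$ by Theorem 1. So $\sqrt k\,b\to0$ in probability. Theorem 1 also gives
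$$\Pr[\mu(V)<2k/n]\le 2k\,\mathbf E|\tilde\theta|/n\lesssim k\nu_n^2\to0 .$$

Choose $\eta_n\to0$ so that the event $\{\sqrt k\,b\le\eta_n,\ \mu(V)\ge2k/n\}$ has probability tending to one. It suffices to prove normality and coverage conditionally on $(S_0,S_1,X)$, along any sequence of outcomes in these events.

By Chebyshev's inequality, $V$ holds at least $k$ points of $S_2$ with probability at least $1-2/k$. Given this, the first $k$ of them are i.i.d. from $Q$. We may pass to a subsequence on which $M_X\to M\succeq\lambda I_p$ and $\Sigma_X\to\Sigma\succeq\sigma_0^2I_p$.

The scores are bounded and $\sqrt k\,b\to0$. Therefore $U=k^{-1/2}\sum_i\psi(Z_i;\vartheta_0)\to_d\mathsf N(0,\Sigma)$, and the empirical second moment of the scores tends to $\Sigma$. This proves the coverage statement.

For fixed $u\in\mathbb R^p$, put
$$R_i=\ell(Z_i;\vartheta_0+u/\sqrt k)-\ell(Z_i;\vartheta_0)-\langle\psi(Z_i;\vartheta_0),u\rangle/\sqrt k .$$
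Taylor's theorem gives $k\,\mathbf ER_i\to\frac12u^\top Mu$. Convexity gives
$$0\le R_i\le\langle\psi(Z_i;\vartheta_0+u/\sqrt k)-\psi(Z_i;\vartheta_0),u\rangle/\sqrt k,$$
so $k\,\mathbf ER_i^2\le L_\psi\|u\|_2^3/\sqrt k\to0$. The centered objective of Algorithm 2 therefore equals $\langle U,u\rangle+\frac12u^\top Mu+o_p(1)$ for each $u$.

We use the convexity lemma of Hjort and Pollard (1993): if convex random functions have such a pointwise expansion, with $M$ positive definite and $U$ tight, then their minimizers equal $-M^{-1}U+o_p(1)$. The lemma is local, and by Assumption 3 the domain of $u$ eventually contains every fixed ball. Thus $\sqrt k(\hat\theta(X)-\vartheta_0)=-M^{-1}U+o_p(1)$. ∎

## Appendix E. Proofs of Section 5.1

### E.1 Proof of Lemma 1

We first show that, for any points $x^1,\dots,x^s$ and any $z\in\operatorname{box}\{x^1,\dots,x^s\}$,
$$\rho(x^s,z)\le\sum_{i=2}^s\rho(x^i,x^{i-1}).\tag{4}$$
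This is clear for $s=1$. For $s>1$, let $z'$ be the coordinatewise projection of $z$ onto $\operatorname{box}\{x^1,\dots,x^{s-1}\}$. In each coordinate, either $z_j=z_j'$ or $z_j$ lies between $z'_j$ and $x^s_j$. Hence $z\in\operatorname{box}\{x^s,z'\}$, and
$$\rho(x^s,z)\le\rho(x^s,z')\le\rho(x^s,x^{s-1})+\rho(x^{s-1},z').$$
Induction proves (4).

Next we order $F$ along a short path. Among any $i\ge2$ points of $F$, two are within $2\delta(2C/i)^{1/d}$ of each other. For $i\le2C$, this holds because $F$ has diameter at most $2\delta$. For $i>2C$, it follows from Definition 3 with $R=\delta$ and $r=\delta(2C/i)^{1/d}$.

Remove one of these two points, order the rest recursively, and reinsert it just after the other. The path grows by at most twice their distance. So $F$ has an ordering of length at most
$$4\delta(2C)^{1/d}\sum_{i\le s}i^{-1/d}\le\frac{4d(2C)^{1/d}}{d-1}\,\delta s^{1-1/d}.$$
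Its last point is within $\delta$ of $a$, and (4) finishes the proof. ∎

### E.2 Proof of Lemma 2

Put $s=\lceil8\log(4D)\rceil$ and $K=\max\{4,2C_1s^{1-1/d}\}$.

**One cut.** For each $j$, choose quantiles $q_j^-$ and $q_j^+$ with
$$P(x_j<q_j^-)\le\tfrac18\le P(x_j\le q_j^-),\qquad P(x_j>q_j^+)\le\tfrac18\le P(x_j\ge q_j^+).$$
A sample of $s$ points from $P$ misses one of the $2D$ sets $\{x_j\le q_j^-\}$, $\{x_j\ge q_j^+\}$ with probability at most $2De^{-s/8}\le1/2$. So there is a set $F\subset\mathcal X\cap B(a,\delta)$ of at most $s$ points such that, for every $j$,
$$P\big(x_j<\min_{y\in F}y_j\big)\le\tfrac18,\qquad P\big(x_j>\max_{y\in F}y_j\big)\le\tfrac18 .$$

Choose $F'$ for $Q$ in the same way. By Lemma 1 and $\rho(a,b)>K\delta$, the boxes of $F$ and $F'$ are disjoint. Their projections on some coordinate $j$ are therefore disjoint. Suppose that $\max_{y\in F}y_j<\min_{y\in F'}y_j$; the other case is symmetric. Then $H=\{x:x_j\le\max_{y\in F}y_j\}$ satisfies $P(H^c)\le1/8$ and $Q(H)\le1/8$.

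**Boosting.** Given cuts $H_1,\dots,H_i$, let $e_i(x)$ count those that do not contain $x$. Choose $H_{i+1}$ by the previous step, applied to the probability measures proportional to $4^{e_i}dP$ and $4^{i-e_i}dQ$. Each new cut multiplies $\int4^{e_i}dP$ and $\int4^{i-e_i}dQ$ by at most $1+3/8$. By Markov's inequality,
$$P(e_v>v/2)\le2^{-v}(11/8)^v,\qquad Q(e_v<v/2)\le2^{-v}(11/8)^v .\qquad∎$$

### E.3 Descent by tournaments

The following construction is used for both Propositions 1 and 2. Fix $K\ge4$ and an integer $h\ge1$. Put $r=2^{-h}$ and $R_l=2^{-l}$.

Let $\mathcal C_0$ consist of one point of $\mathcal X$, and let $\mathcal C_l$ be an $R_l/2$-net for $l\ge1$. Let $\mathcal A_l$ be an $R_l/(8K)$-net. Write $a_l(x)$ for the point of $\mathcal A_l$ nearest to $x$, with ties broken in a fixed order. A ball of radius $4R_l$ centered in $\mathcal X$ contains at most
$$G=C(32K)^d$$
points of $\mathcal A_l$.

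Call $a,b\in\mathcal A_l$ *rivals* if $\rho(a,b)>R_l/8$. Suppose that each unordered pair of rivals has a vote of $v_l$ cuts, which declares one of the two the winner at each $x$.

We define centers $c_l(x)\in\mathcal C_l$ in stages $l=0,\dots,h-1$, starting from the point of $\mathcal C_0$:

1. The candidates are the points of $\mathcal A_l\cap B(c_l(x),2R_l)$.
2. The tournament returns the first candidate that beats, at $x$, all its rivals among the candidates. If there is none, it returns $c_l(x)$.
3. The next center $c_{l+1}(x)$ is the point of $\mathcal C_{l+1}$ nearest to the returned point.

In all cases $\rho(c_l(x),c_{l+1}(x))\le3R_l$.

If $x\in\mathcal X$ and $\rho(x,c_l(x))\le R_l$, then $a_l(x)$ is a candidate. Say that $x$ *errs at stage $l$* if this inequality holds and $a_l(x)$ loses to a rival candidate. If the inequality holds and $x$ does not err, then some candidate is returned, and it cannot be a rival of $a_l(x)$. Therefore
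$$\rho(x,c_{l+1}(x))\le\frac{R_l}{8K}+\frac{R_l}8+\frac{R_l}4\le R_{l+1}.$$
If $x$ first errs at stage $i$, all its later centers are within $R_i+3\sum_{l\ge i}R_l=7R_i$ of $x$. So for every $l\le h$,
$$\rho(x,c_l(x))^2\le R_l^2+49\,\xi(x),\qquad \xi(x)=\sum_{i<h}R_i^2\,\mathbf 1\{x\text{ errs at stage }i\}.\tag{5}$$

We will choose the votes so that
$$\Pr[X\text{ errs at stage }l]\le8^{-(h-l)}.\tag{6}$$
This gives $\mathbf E\,\xi(X)\le r^2\sum_{i<h}2^{-(h-i)}\le r^2$.

### E.4 Proof of Proposition 1

Take $K$ from Lemma 2. For rivals $a,b\in\mathcal A_l$, apply that lemma with $\delta=R_l/(8K)$ to the laws of $X$ given $a_l(X)=a$ and given $a_l(X)=b$. If a conditioning event is null, use the point mass at its net point.

If $X$ errs at stage $l$, then $a_l(X)$ loses to one of its rivals within distance $4R_l$. There are at most $G$ of these. Conditioning on $a_l(X)$ shows that the probability of erring is at most $G(11/16)^{v_l}$. Hence (6) holds for some odd $v_l\lesssim\log K+h-l$. By (5),
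$$\int\rho(x,c_h(x))^2d\mu\le50r^2 .$$

Each tournament is a diagram with one node for each ordered pair $(a,b)$ of rival candidates. If $a$ wins, move to its next rival, or return $a$ if none remains. If $a$ loses, move to the next candidate. This uses at most $G^2v_l$ cuts.

Build one tournament for each $l<h$ and each $c\in\mathcal C_l$, and connect its exits to the appropriate tournaments of stage $l+1$. The leaves are the points of $\mathcal C_h$. Delete unreachable nodes. The resulting diagram computes $c_h$, and its size is at most
$$1+\sum_{l<h}|\mathcal C_l|G^2v_l\ \lesssim\ K^{2d}\sum_{l<h}2^{ld}(\log K+h-l)\ \lesssim\ 2^{hd}W .$$
Write this bound as $c_22^{hd}W$, and take the largest $h\ge1$ for which it is at most $t$. If there is no such $h$, use $\epsilon(t)\le1$. ∎

## Appendix F. Proof of Theorem 4

### F.1 Reduction to shattering

The following form of Assouad's argument serves for all three lower bounds. Call a metric *admissible* if it satisfies, together with the set $\mathcal X$, the geometric requirements of the model in question.

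**Lemma 3.** Let $\mathcal X$ have $N$ points, and let $r\le1$ satisfy $nr^2\le2N$. Suppose that for every $\sigma\in\{\pm1\}^{\mathcal X}$, some admissible metric puts points of opposite sign at distance at least $r$. Then the model is $r/20$-hard.

*Proof.* Let $\mu$ be uniform on $\mathcal X$, and put $\theta_\sigma=r\sigma/10$. This function is 1-Lipschitz in the metric for $\sigma$, so it defines a distribution in the model.

Let $\sigma$ and $\sigma'$ differ only at $x$. The Kullback–Leibler divergence between the laws of the two samples is at most $3n(r/10)^2/N\le0.06$. By Pinsker's inequality, their total variation distance is below $1/5$. The expected absolute error of any estimator at $x$, averaged over $\sigma$ and $\sigma'$, is therefore at least $(4/5)(r/10)$. Averaging over $x$ and $\sigma$ proves the claim for estimators.

For intervals, take $x$ and $\sigma$ uniform. Then $J(x)$ contains $\theta_\sigma(x)$ with probability at least $0.9$. By the total variation bound, it contains $-\theta_\sigma(x)$ with probability at least $0.7$. So its length is at least $r/5$ with probability at least $0.6$. ∎

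### F.2 Shattering $(\log D)^{2d-1}$ points at one scale

The design points will be the edges of a bipartite graph whose vertices lie in a space of dimension $d$. A sign pattern sends each edge to one of its endpoints. We will realize every such assignment by a monotone metric.

**Sites.** Let $q\ge16$ be an integer, and put $g=\lceil q^d\rceil$. The *sites* are $1,\dots,3g$, with the metric $|a-b|^{1/d}$. The first $g$ are *left* sites and the last $g$ are *right* sites. Every left site is at distance more than $q$ from every right site.

For a nonempty set of sites $\Gamma=\{a_0<\dots<a_s\}$, let
$$\operatorname{len}(\Gamma)=\sum_{i=1}^s(a_i-a_{i-1})^{1/d}.$$
A minimum spanning tree depends only on the order of the edge weights, so $\operatorname{len}(\Gamma)$ is the weight of a minimum spanning tree of $\Gamma$. It is therefore at least the diameter of $\Gamma$, and
$$\operatorname{len}(\Gamma\cup\Gamma')\le\operatorname{len}(\Gamma)+\operatorname{len}(\Gamma')\quad\text{whenever }\Gamma\cap\Gamma'\ne\emptyset.\tag{7}$$

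Call $\Gamma$ *short* if $\operatorname{len}(\Gamma)\le q$. A short set has at most $q+1$ sites. Choose $\beta=\beta(d)$ with $\sum_{u\ge1}e^{-\beta u^{1/d}}\le1/2$. A set is determined by its first site and its gaps, so the number of short sets is at most
$$\sum_\Gamma e^{\beta(q-\operatorname{len}\Gamma)}\le3g\,e^{\beta q}\sum_{s\ge0}2^{-s}=6g\,e^{\beta q}.$$

**The graph.** Join each left site to each right site independently with probability $1/q$. Let $\mathcal E$ be the edge set. For disjoint short sets $\Gamma,\Gamma'$, let $\mathcal E(\Gamma,\Gamma')$ be the set of edges with one endpoint in each. Then
$$\mathbf E\,2^{|\mathcal E(\Gamma,\Gamma')|}\le(1+1/q)^{(q+1)^2}\le e^{2q}.$$

Consider all triples $(\Gamma,\Gamma',F)$, where $\Gamma,\Gamma'$ are disjoint short sets and $F\subset\mathcal E(\Gamma,\Gamma')$. By Markov's inequality, with probability at least $1/2$ their number is at most
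$$72g^2e^{(2\beta+2)q}\le e^{\beta'q},$$
where $\beta'=\beta'(d)$. By Chebyshev's inequality, $|\mathcal E|\ge g^2/(2q)$ with probability at least $1-4q/g^2\ge3/4$.

Take $q=\lfloor\log(D-1)/\beta'\rfloor$, which is at least 16 for $D\ge D_0$. Fix a graph with both properties. It has at most $D-1$ triples, and
$$|\mathcal E|\ge q^{2d-1}/2\gtrsim(\log D)^{2d-1}.\tag{8}$$

**The design points.** Represent each edge $e$ by a vector $y_e\in\{0,1\}^{D-1}$, with one coordinate per triple and zeros elsewhere. The coordinate $(\Gamma,\Gamma',F)$ of $y_e$ equals 1 exactly when $e$ has an endpoint in $\Gamma$ and $e\notin F$.

Fix $\sigma\in\{\pm1\}^{\mathcal E}$. Let $\pi(e)$ be the left endpoint of $e$ if $\sigma_e=1$, and its right endpoint otherwise. Put
$$\mathsf B(\Gamma)=\operatorname{box}\{y_e:\pi(e)\in\Gamma\}.$$
We claim that
$$\mathsf B(\Gamma)\cap\mathsf B(\Gamma')=\emptyset\quad\text{for all disjoint short }\Gamma,\Gamma'.\tag{9}$$

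To see this, take $F=\{e\in\mathcal E(\Gamma,\Gamma'):\pi(e)\in\Gamma'\}$ and examine the coordinate $(\Gamma,\Gamma',F)$. If $\pi(e)\in\Gamma$, it equals 1. If $\pi(e)\in\Gamma'$, then either $e$ has no endpoint in $\Gamma$ or $e\in F$, so it equals 0. This proves (9).

The vectors $y_e$ do not depend on $\sigma$. They are distinct, since any two edges can be given opposite signs and (9) then applies to two single sites.

**The metric.** On $\mathbb R^{D-1}$, put $\rho_\sigma(y,y)=0$. For $y\ne z$, put
$$\rho_\sigma(y,z)=\min\Big\{1,\ \min_{\Gamma:\ y,z\in\mathsf B(\Gamma)}\frac{\operatorname{len}(\Gamma)}q\Big\},$$
where an empty minimum is $+\infty$. This function is symmetric and Borel. It is monotone, because a box containing $y$ and $z$ contains $\operatorname{box}\{y,z\}$.

For the triangle inequality, it suffices to consider distinct points $y,z,w$ with $\rho_\sigma(y,z)<1$ and $\rho_\sigma(z,w)<1$. The minimizing sets $\Gamma$ and $\Gamma'$ are short, and both their boxes contain $z$. By (9), they share a site. The box $\mathsf B(\Gamma\cup\Gamma')$ contains $y$ and $w$, so (7) gives the inequality.

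If $\Gamma$ is short and $y_e\in\mathsf B(\Gamma)$, then (9), applied to $\Gamma$ and $\{\pi(e)\}$, forces $\pi(e)\in\Gamma$. Since $\operatorname{len}(\Gamma)$ is at least the diameter of $\Gamma$, with equality for $\Gamma=\{\pi(e),\pi(e')\}$, we obtain
$$\rho_\sigma(y_e,y_{e'})=\min\big\{1,\ |\pi(e)-\pi(e')|^{1/d}/q\big\}.\tag{10}$$
In particular, edges of opposite sign are at distance 1.

### F.3 Combining copies

Put $r=\min\{1,(|\mathcal E|/n)^{1/(d+2)}\}$ and $\bar b=\lfloor r^{-d}\rfloor$. Let
$$\mathcal X=\{(b,y_e):b\in\{1,\dots,\bar b\},\ e\in\mathcal E\}\subset\mathbb R^D.$$
It has $N=\bar b|\mathcal E|\ge nr^2/2$ points. A sign pattern on $\mathcal X$ consists of one pattern $\sigma^b$ for each copy $b$. Let $\pi_b$ be the corresponding assignment of edges to sites.

For $x\in\mathbb R^D$, let $b$ be $\lfloor x_1\rfloor$ clipped to $\{1,\dots,\bar b\}$, and let $y$ be the vector of remaining coordinates. Define
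$$\rho(x,x')=\begin{cases}r\,|b-b'|^{1/d},&b\ne b',\\ r\,\rho_{\sigma^b}(y,y'),&b=b'.\end{cases}$$
Distances within a copy are at most $r$, and distances between copies are at least $r$. Hence $\rho$ is a metric. It is monotone for the same reason, because $b$ is a nondecreasing function of $x_1$ and each $\rho_{\sigma^b}$ is monotone. The diameter of $\mathcal X$ is at most 1, and points of opposite sign are at distance at least $r$.

It remains to check doubling. Map $(b,y_e)$ to the integer $6gb+\pi_b(e)$. Let $\Delta$ be the absolute difference between the images of two points of $\mathcal X$. Within a copy, $\Delta<3g$. Between copies, $3g|b-b'|\le\Delta\le9g|b-b'|$. Using (10) and $q^d\le g\le2q^d$, we get in both cases
$$\Delta/18\le(q\rho/r)^d\le\Delta .$$
So a $u$-separated subset of a ball of radius $R\ge u$ maps into an interval of length $36(qR/r)^d$, with gaps larger than $(qu/r)^d$. It has at most $37(R/u)^d$ points.

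Thus $\rho$ is admissible. Lemma 3 and (8) prove the theorem. ∎

## Appendix G. Proofs of Section 5.3

### G.1 Random cuts for product metrics

**Lemma 4.** Let $\rho$ be a product metric, and let $\rho(a,b)>0$. There is a random cut $H$ with $a\in H$ and $b\notin H$ such that, for all $x,y$,
$$\Pr[H\text{ separates }x\text{ from }y]\le\rho(x,y)/\rho(a,b).$$

*Proof.* Let $z_j=\rho_j(a_j,b_j)$. Take a norming functional for $z$ and replace its entries by their absolute values. Since the norm is invariant under sign changes, this gives $w\ge0$ with $\langle w,z\rangle=\|z\|_*$ and $\langle w,\cdot\rangle\le\|\cdot\|_*$.

Let $\bar s$ be the projection of $s\in\mathbb R$ onto the interval between $a_j$ and $b_j$, and put $f_j(s)=\rho_j(a_j,\bar s)$. This is a monotone function with values in $[0,z_j]$. If $\bar s\ne\bar s'$, both lie between $s$ and $s'$. Hence
$$|f_j(s)-f_j(s')|\le\rho_j(\bar s,\bar s')\le\rho_j(s,s').$$

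Draw $j$ with probability $w_jz_j/\rho(a,b)$, draw $u$ uniformly from $(0,z_j)$, and put $H=\{x:f_j(x_j)<u\}$. This cut contains $a$ and excludes $b$. It separates $x$ from $y$ with probability
$$\sum_j\frac{w_j|f_j(x_j)-f_j(y_j)|}{\rho(a,b)}\le\frac{\rho(x,y)}{\rho(a,b)}.\qquad∎$$

### G.2 Proof of Proposition 2

Use the descent of Appendix E.3 with $K=4$, so that $G$ is a constant. Give each pair of stage-$l$ rivals $v_l$ cuts from Lemma 4, with all cuts independent. A cut for a pair containing $a_l(x)$ separates $x$ from $a_l(x)$ with probability at most $(R_l/32)/(R_l/8)=1/4$. By Hoeffding's inequality, $x$ errs at stage $l$ with probability at most $Ge^{-v_l/8}$. Hence (6) holds, averaged over the cuts, for some odd $v_l\lesssim h-l$.

Now build a large tree. Let $\mathcal V_0$ consist of the root. The center $c_l$ will be constant on each node $V\in\mathcal V_l$. Below $V$, apply all the cuts of its tournament in turn, on every branch. There are at most $G^2v_l$ such cuts. The resulting nodes form $\mathcal V_{l+1}$, and $c_{l+1}$ is constant on each of them. We show that most of this tree carries little mass and can be pruned.

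**A fractional moment bound.** Put $\gamma=d/(2d+4)$. Fix $l\le h$, and let $\eta=R_l(h-l+1)^{-1/\gamma}$. Partition $\mathcal X$ into at most $C\eta^{-d}$ pieces $U$, each within $\eta$ of a net point. As the tree grows, track the sum over current nodes and pieces
$$\Phi=\sum_V\sum_U\mu(V\cap U)^\gamma .$$
At the root, concavity gives $\Phi\le(C\eta^{-d})^{1-\gamma}$.

A stage-$i$ cut separates some fraction $\phi$ of the mass of $V\cap U$ from the net point of $U$. By Lemma 4, the mean of $\phi$ given the earlier cuts is at most $8\eta/R_i$. By Jensen's inequality,
$$\mathbf E[\phi^\gamma+(1-\phi)^\gamma]\le1+(8\eta/R_i)^\gamma .$$
So the stages before $l$ multiply $\mathbf E\Phi$ by a factor whose logarithm is at most
$$\sum_{i<l}G^2v_i(8\eta/R_i)^\gamma\lesssim\sum_{i<l}\frac{h-i}{h-l+1}\,2^{-\gamma(l-i)}\le\sum_{i<l}(l-i)2^{-\gamma(l-i)}\lesssim1 .$$
Since $\mu(V)^\gamma\le\sum_U\mu(V\cap U)^\gamma$, we conclude that
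$$\mathbf E\sum_{V\in\mathcal V_l}\mu(V)^\gamma\lesssim R_l^{-d(1-\gamma)}(h-l+1)^{d+4}.\tag{11}$$

**Pruning.** Call $V\in\mathcal V_l$ *heavy* if $\mu(V)\ge\tau_l=r^{d+2}/R_l^2$, and *light* otherwise. The root is heavy. Since $\tau_l$ increases with $l$, the ancestors of a heavy node in earlier layers are heavy.

Put $\omega_i=2^{-di/2}(i+1)^{d+4}$. By (11) and $(d+2)\gamma=d/2$,
$$\mathbf E\sum_{V\in\mathcal V_l}(\mu(V)/\tau_l)^\gamma\lesssim r^{-d}\omega_{h-l}.$$
A heavy node contributes at least 1 to this sum, and a light node contributes at least $\mu(V)/\tau_l$. Therefore
$$\mathbf E\,\#\{\text{heavy nodes of }\mathcal V_l\}\lesssim r^{-d}\omega_{h-l},\qquad R_l^2\,\mathbf E\,\mu(\text{light nodes of }\mathcal V_l)\lesssim r^2\omega_{h-l}.$$

Keep only the splits that lie above some heavy node. Their expected number is at most a constant times
$$\sum_{l=1}^hv_{l-1}\,r^{-d}\omega_{h-l}\lesssim r^{-d}.$$
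Label each leaf by the center of the last heavy node on its path. A point $x$ then receives $c_l(x)$, where either $l=h$ or the node of $x$ in $\mathcal V_{l+1}$ is light. By (5),
$$\mathbf E\int\rho(x,c(x))^2d\mu\le50r^2+\sum_{l=1}^h4R_l^2\,\mathbf E\,\mu(\text{light nodes of }\mathcal V_l)\lesssim r^2 .$$
By Markov's inequality, some realization has $O(r^{-d})$ leaves and shrinkage $O(r)$. Choose $h$ as at the end of Appendix E.4. ∎

### G.3 Proof of Theorem 5

The upper bounds follow as in Theorem 3, with $W=1$, from $\epsilon\le\epsilon_{\rm tree}$ and Proposition 2.

For the lower bound, put
$$s=\lfloor\log_2(D)/(d+2)\rfloor,\qquad r=\min\{1,(s/n)^{1/(d+2)}\},\qquad \bar b=\lfloor r^{-d}\rfloor .$$
The design has one point for each pair $(b,e)$ with $b\le\bar b$ and $e\le s$, and the first coordinate of this point is $b$. For every $b$ and every subset $A\subset\{1,\dots,s\}$, add a coordinate equal to 1 at the points $(b,e)$ with $e\in A$, and to 0 at all other points. For $D\ge\max\{n,D_0\}$ we have $s\ge1$, and the number of coordinates is
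$$1+\bar b\,2^s\le1+D^{(d+1)/(d+2)}\le D .$$

Given a sign pattern, let $j_b$ be the coordinate that indicates the positive points of copy $b$. Define the product metric
$$\rho(x,x')=r\max\Big\{|x_1-x_1'|^{1/d},\ \max_b|x_{j_b}-x'_{j_b}|\Big\}.$$
The design has diameter at most 1, and points of opposite sign are at distance at least $r$. A $u$-separated set has at most two points in each copy, and the indices of the copies it meets differ by more than $(u/r)^d$. So the design is $(6,d)$-doubling. It has $\bar bs\ge nr^2/2$ points, and Lemma 3 applies. ∎

## Appendix H. Proofs of Section 5.4

### H.1 Proof of Proposition 3

Let $g=\lceil\log t/(1.1\log3)\rceil$. Group the first $3g$ coordinates into triples. Under $\mu$, let the triples be independent and uniform on the six non-constant binary strings, and let all other coordinates be zero.

Round each coordinate to 0 or 1 at the threshold $1/2$. Classify each triple by the partition
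$$\{01*\},\quad\{*01\},\quad\{1{*}0\},\quad\{000\},\quad\{111\}.$$
Put $\rho(x,y)=3^{-(i-1)/d}$, where $i$ is the first triple whose classes differ, and put $\rho=0$ if there is none. This is an ultrametric whose balls are products of intervals, so it is monotone. Three classes occur on the support, which is therefore $(3,d)$-doubling.

Consider a tree with at most $t$ leaves. Say that a split *reads* a coordinate if it separates the values 0 and 1. Given the path so far, the triples remain independent. The first coordinate read in a triple has conditional entropy $\log2$. The second distinct coordinate has conditional entropy $\log3-\frac23\log2$. Their sum exceeds $1.2\log3$.

Let $A$ be the event that the path reads at least two coordinates of every triple. The chain rule for the entropy of the leaf gives
$$\log t\ge1.2\,g\log3\cdot\Pr[A],$$
so $\Pr[A]\le11/12$.

In a leaf outside $A$, some triple has at most one coordinate read. None of its classes then has conditional probability above $2/3$. Thus, for any labels, with probability at least $1/36$ we have
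$$\rho(X,c(X))\ge3^{-(g-1)/d}\ge t^{-1/(1.1d)}.\qquad∎$$

### H.2 Proof of Proposition 4

Let $r=n^{-1/(2d+2)}$ and $g=\lceil r^{-d}\rceil$. Take the complete bipartite graph with $g$ left and $g$ right sites. Represent its $N=g^2\ge nr^2$ edges as in Appendix F.2, using only the triples in which $\Gamma$ and $\Gamma'$ are single sites. This takes at most $8g^2\le32n$ coordinates.

For each sign pattern, the proof of (9) shows that the boxes $\mathsf B(\{a\})$ are pairwise disjoint. Put two points at distance 0 if they are equal or lie in a common such box, and at distance $r$ otherwise. This is a monotone metric, and points of opposite sign are at distance $r$.

A $u$-separated subset of the design has at most $2g\le4u^{-d}$ points if $u<r$, and at most one point otherwise. The metric is therefore admissible, and Lemma 3 applies. ∎
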